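# A Sharp Normal Bound for Combining Independent Observations, with Application to Relevance Weighted Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose independent observations come from populations that bear unequally on a question of interest. We ask what accuracy can be guaranteed by combining them. For two arbitrary product distributions, let $r^2$ be the sum of the Le Cam divergences between their factors. We show that the least sum of the two testing errors is at most $\max\{2\Phi(-r),e^{-r^2}\}$, and that this is best possible for every $r$. For $r\ge 5/4$ the Gaussian shift is therefore the hardest case, and the normal formula is an upper bound with no remainder and no regularity conditions. We deduce the same bound, at every sample size and every quantile level, for a suitably weighted quantile of data from populations within known Kolmogorov distances of a target. We also treat symmetric errors of known form whose score is concave on the positive half line. At any given tolerance, a weighted median of two observations from each population has worst case risk no larger than that of any estimator based on one observation from each. The factor two cannot be reduced.

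**Keywords:** relevance weighting; quantile estimation; Le Cam divergence; likelihood ratio test; normal approximation; relative efficiency.

## 1 Introduction

Suppose one observation is available from each of $n$ populations, none of which need be the population of interest. Hu and Zidek (1993) estimate a quantile of that population by a quantile of a weighted empirical distribution, the relevance weighted (REW) quantile. Their aim, which they trace through Basu to Fisher, is to extract the relevant information in such data.

They assess the accuracy of the estimator in two ways. One is an exponential inequality, which holds for every $n$ but is crude. The other is a normal limit, which is accurate but needs smoothness and uniformly small weights. The weights are left largely to judgement, and efficiency is found only in the limit. The following example shows what remains to be settled.

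**Example 1 Populations of bounded discrepancy.** *Let $X_i\sim F_i$, $i=1,\dots,n$, be independent, with $\sup_x|F_i(x)-F_0(x)|\le\Delta_i$ for known $\Delta_i$. We want an estimate lying between the $(p-\epsilon)$th and $(p+\epsilon)$th quantiles of $F_0$.*

With weights $p_i$, the bias on the probability scale is at most $\sum p_i\Delta_i$, and the standard deviation is roughly $\{p(1-p)\sum p_i^2\}^{1/2}$. Divide the margin $\epsilon-\sum p_i\Delta_i$ by this standard deviation and maximize over the weights. The result is
$$r=\Big\{\frac{\sum_i(\epsilon-\Delta_i)_+^2}{p(1-p)}\Big\}^{1/2}. \tag{1}$$
So the normal approximation promises confidence $2\Phi(r)-1$, where $\Phi$ is the standard normal CDF. A limit theorem cannot support that promise when a few populations carry most of the weight or when $p$ is extreme. We prove that an explicit REW quantile keeps it whenever $r\ge5/4$, which covers every confidence level of 79 percent or more.

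The reason is an extremal property of the normal distribution that holds far beyond quantiles. Theorem 1, our main result, finds the largest testing error possible for a product experiment with a given total Le Cam divergence $r^2$. For $r\ge5/4$ it is the error of a Gaussian shift.

The classical bound for product experiments is Bhattacharyya's (see Kailath 1967). Berend and Kontorovich (2015) and Kontorovich and Avital (2024) give exponential bounds for weighted votes. These bounds miss the factor of order $1/r$ in the normal tail. Berry–Esseen arguments (Polyanskiy, Poor and Verdú 2010) recover the normal tail at the price of moment conditions and a remainder. Normal bounds without a remainder are known for special laws such as the binomial (Zubkov and Serov 2013).

Recent general results hold up to constant factors. Pensia, Jog and Loh (2024) determine in this sense the sample size for testing two simple hypotheses. Kontorovich (2024) bounds the total variation between products from below. Smirnov (2026) determines it up to constants for Bernoulli factors, and Avital, Kontorovich, Vershynin and Zou (2026) do so for general factors. Results of that kind cannot certify the nominal level of a normal calculation.

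Section 2 gives definitions and Section 3 states the main inequality. Section 4 applies it to Example 1. Section 5 compares the REW median with all other estimators in location models. Examples follow in Section 6 and a discussion in Section 7. The proofs are in Section 8.

## 2 Overlap, Divergence and the REW Quantile

Let $P$ and $Q$ be probability measures with densities $f$ and $g$ with respect to a common measure. Define:

- the *overlap* by $A(P,Q)=\int\min(f,g)$;
- the *Le Cam divergence* (Le Cam 1986) by
$$L(P,Q)=\frac12\int\frac{(f-g)^2}{f+g}\in[0,1];$$
- the function $\Psi(r)=\max\{2\Phi(-r),\,e^{-r^2}\}$, $r\ge0$.

The overlap is one minus the total variation distance. It is the least sum of the two error probabilities of a test of $P$ against $Q$. Lemma 2 below shows that
$$\Psi(r)=2\Phi(-r)\qquad\text{for } r\ge 5/4. \tag{2}$$
Write $\mathrm{Ber}(\alpha)$ for a Bernoulli law, or for a product of such laws when $\alpha$ is a vector. Direct calculation gives
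$$L\{\mathrm{Ber}(p-d),\mathrm{Ber}(p+d)\}=\frac{d^2}{p(1-p)}. \tag{3}$$

Given weights $p_i\ge0$ with sum 1 and a level $u\in(0,1)$, the REW quantile of $X_1,\dots,X_n$ is
$$\inf\Big\{x:\sum_i p_iI(X_i\le x)\ge u\Big\}.$$
It is the REW median when $u=1/2$.

Let $0<\alpha_i\le\beta_i<1$, with $\alpha_i<\beta_i$ for some $i$. We write $T(\alpha,\beta)$ for the REW quantile given by
$$w_i=\log\frac{\beta_i(1-\alpha_i)}{\alpha_i(1-\beta_i)},\qquad p_i=\frac{w_i}{\sum_jw_j},\qquad u=\frac{\sum_i\log\{(1-\alpha_i)/(1-\beta_i)\}}{\sum_jw_j}. \tag{4}$$
These are the log odds weights of optimal voting (Nitzan and Paroush 1982). If $\alpha_i+\beta_i=1$ for all $i$, then $u=1/2$.

## 3 The Normal Bound for Product Experiments

The factors in the following theorem may live on different spaces, and they need not be mutually absolutely continuous.

**Theorem 1** *Let $P=P_1\times\dots\times P_n$ and $Q=Q_1\times\dots\times Q_n$ have densities $f$ and $g$. Put $r^2=\sum_iL(P_i,Q_i)$.*

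*a) For every $c>0$, $\int\min(cf,g)\le\sqrt c\,\Psi(r)$. In particular,*
$$A(P,Q)\le\max\{2\Phi(-r),\,e^{-r^2}\}.$$

*b) The error probabilities $e_1,e_2$ of any likelihood ratio test with threshold $c\in(0,\infty)$ satisfy $\sqrt{e_1e_2}\le\Psi(r)/2$. Some test, possibly randomized, has both error probabilities at most $\Psi(r)/2$.*

*c) For every $r$, the supremum of $A(P,Q)$ over all $n$ and all products with that value of $r$ equals $\Psi(r)$. This remains true if only identical factors are allowed.*

**Corollary 1.** *Let $0<\gamma\le0.1$ and $z_\gamma=\Phi^{-1}(1-\gamma)$. For any $P_1\ne Q_1$, an iid sample of size*
$$n\ge z_\gamma^2/L(P_1,Q_1)$$
*admits a possibly randomized test with both error probabilities at most $\gamma$. No smaller constant than $z_\gamma^2$ has this property.*

**Remarks 1**

1. When all the marginal likelihood ratios are near 1, the Bhattacharyya bound $A\le\int\sqrt{fg}$ is close to $e^{-r^2/2}$. For $A\le0.05$ it then requires $r^2\approx5.99$, while Theorem 1 requires $3.84$. For very informative factors the Bhattacharyya bound can be the smaller of the two.
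2. The choice of divergence matters. The quantity $\int(\sqrt f-\sqrt g)^2$ agrees with $L$ to first order when $g/f$ is near 1. But with it in place of $L$, the bound $2\Phi(-r)$ fails for every $r>0$. The second example in the proof of c) then has limiting overlap $e^{-r^2/2}$.

## 4 Finite Sample Accuracy of the REW Quantile

Return to Example 1 and put $\xi_v=\inf\{x:F_0(x)\ge v\}$. In the manner of Huber (1968), we judge an estimator by its chances of being too low and too high:
$$R(T)=\sup\Pr(T<\xi_{p-\epsilon})+\sup\Pr(T>\xi_{p+\epsilon}).$$
Each supremum is over all $(F_0,\dots,F_n)$ allowed in Example 1. No continuity is assumed.

**Theorem 2** *Suppose $0\le\min_i\Delta_i<\epsilon<\min(p,1-p)$. Put $d_i=(\epsilon-\Delta_i)_+$, and let $T^*=T(\alpha,\beta)$ with $\alpha_i=p-d_i$ and $\beta_i=p+d_i$. Let $r$ be given by (1).*

*a) $R(T^*)\le\Psi(r)$. Hence, if $r\ge5/4$,*
$$\Pr(\xi_{p-\epsilon}\le T^*\le\xi_{p+\epsilon})\ge2\Phi(r)-1.$$

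*b) No estimator has smaller risk than $T^*$.*

*c) Fix $p$ and $r>0$, and take all $\Delta_i=0$ and $\epsilon=r\{p(1-p)/n\}^{1/2}$. Then $R(T^*)\to2\Phi(-r)$ as $n\to\infty$.*

Part a) is the new assertion. Part b) is the familiar device of inverting a least favourable test (Huber 1968). We include it because, with c), it shows that no estimator can improve the confidence in a) as a function of $r$, at any level $p$. For optimal quantile estimation from iid samples see Zieliński (2004).

## 5 Finite Sample Efficiency of the REW Median

We now ask how much a REW median loses when the populations have known form. Let
$$X_i=\theta+b_i+Z_i,\qquad |b_i|\le\Delta_i,\qquad i=1,\dots,n.$$
Here $\theta$ and the $b_i$ are unknown, the $\Delta_i$ are known, and the $Z_i$ are independent with known densities $h_i$. For a tolerance $t>\min_i\Delta_i$, put
$$R_t(T)=\sup_{\theta,b}\Pr(T<\theta-t)+\sup_{\theta,b}\Pr(T>\theta+t).$$

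Let $\mathcal S$ be the class of densities
$$h(x)=h(0)\exp\Big\{-\int_0^{|x|}\psi(y)\,dy\Big\}$$
with $\psi$ nonnegative and concave on $(0,\infty)$. It contains the normal, logistic and double exponential densities at every scale.

**Theorem 3** *Suppose every $h_i\in\mathcal S$. Put $z_i=(t-\Delta_i)_+$ and $\delta_i=\Pr(|Z_i|\le z_i)$. Draw two independent observations from each population. Let $T^{**}$ be their REW median, with weights proportional to $\log\{(1+\delta_i)/(1-\delta_i)\}$.*

*a) For every estimator $T$ based on one observation from each population,*
$$R_t(T^{**})\le R_t(T).$$
*If all $\Delta_i=0$, then also $\sup_\theta\Pr(|T^{**}-\theta|>t)\le\sup_\theta\Pr(|T-\theta|>t)$.*

*b) The factor two cannot be reduced. Let the data be iid $N(\theta,1)$ and let $1\le m\le2n-2$. For all large $t$, every REW quantile of $m$ observations, with nonrandom weights and level, has larger risk than the mean of $n$ observations.*

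Hu and Zidek find the limiting efficiency $2/\pi$ for normal populations with unequal variances. Theorem 3 gives efficiency at least $1/2$, in terms of replication, for every $n$ and every tolerance. The populations may differ in shape as well as in scale, and they may be biased.

## 6 Applications

**Example 2** *In the distribution smoothing problem of Hu and Zidek, observe $X_i\sim F_{i/n}$, where $\sup_x|F_s(x)-F_{s'}(x)|\le M|s-s'|$. We want the $p$th quantile at a design point $s_0$.*

**Analysis of Example 2.** Take $\epsilon<\min(p,1-p)$ such that $m=n\epsilon/M$ is a positive integer. Suppose the points $s_0+j/n$, $|j|<m$, all belong to the design. With $\Delta_i=M|i/n-s_0|$,
$$\sum_id_i^2=\epsilon^2\,\frac{2m^2+1}{3m}\ge\frac{2n\epsilon^3}{3M}.$$
By Theorem 2, the confidence is at least 95 percent once
$$n\ge5.77\,p(1-p)M/\epsilon^3.$$
The exponential inequality of Hu and Zidek (their Theorem 4), at its best weights, bounds the error probability by $2\exp(-2\sum d_i^2)$. It requires $n\approx2.77M/\epsilon^3$. That is nearly twice as many observations at the median, and ten times as many at $p=0.05$.

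**Example 3** *Let $X_i\sim N(\mu,\sigma_i^2)$ be independent. Let $\hat\mu$ be the REW median with weights proportional to $1/\sigma_i$, which Hu and Zidek show to be asymptotically best.*

**Analysis of Example 3.** This one estimator satisfies, for every $n$ and every $t>0$,
$$\Pr(|\hat\mu-\mu|>t)\le\Psi(r),\qquad r^2=\sum_i\tanh^2\big(\sqrt{2/\pi}\;t/\sigma_i\big). \tag{5}$$

To see this, compare the bivariate normal mass of a square with that of its inscribed disc. This gives $\{2\Phi(x)-1\}^2\ge1-e^{-x^2/2}$, that is, $4\Phi(x)\Phi(-x)\le e^{-x^2/2}$. So $\log\{\Phi(x)/\Phi(-x)\}$ has derivative at least $2\sqrt{2/\pi}$. Therefore $2\Phi(x)-1\ge\tanh(\sqrt{2/\pi}\,x)$ for $x\ge0$.

Now take $\beta_i=1-\alpha_i=\{1+\tanh(\sqrt{2/\pi}\,t/\sigma_i)\}/2$. The weights (4) are then proportional to $1/\sigma_i$, whatever $t$ may be. So (5) follows from Lemma 4 below, (3) and Theorem 1.

**Remarks 2**

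1. For $r\ge5/4$, the bound (5) is the usual asymptotic formula with $\tanh x$ in place of $x$.
2. The upper bounds in (5) and in the proof of Theorem 3 use only two tail probabilities of each population. They persist under any change of the populations that does not increase those probabilities, however remote the outliers.

## 7 Discussion

When relevance is expressed by bounds on the discrepancies between populations, the weights can be calculated. For the risk of Section 4, nothing is lost by restricting attention to REW quantiles. At the usual confidence levels, the normal calculation that one would use to plan a study is a guarantee for the resulting estimator.

The results have limits. The $\Delta_i$ must be specified, and the optimal weights depend on the tolerance. The level $u$ in (4) generally differs from $p$ unless $p=1/2$. We do not claim the normal bound for arbitrary weights. Theorem 1 controls unequal testing errors through their geometric mean, and it does not assert that the whole Gaussian power curve is attained.

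The proofs borrow several devices.

- A Fourier integral followed by Hölder's inequality is Haagerup's (1981) route to the constants in Khintchine's inequality.
- The integral for the normal tail in Lemma 2 is Craig's (1991).
- The first part of Lemma 1 is a standard property of the wrapped Cauchy law (see McCullagh 1996).
- The rearrangement in Lemma 3 is the convex bound of Meilijson and Nádas (1979).
- The pair $(P\times Q,\,Q\times P)$ is also used by Smirnov (2026).
- The comparison of experiments in the proof of Theorem 3 is in the sense of Blackwell (1953).

The principal new step is Lemma 3, which reduces an arbitrary factor to a family with one parameter.

## 8 Proofs of the Theorems

Throughout, $C$ is a standard Cauchy variable and $\Theta=2\arctan|C|$. Thus $\Theta$ is uniform on $(0,\pi)$ and $C^2=(1-\cos\Theta)/(1+\cos\Theta)$.

For a pair $(P,Q)$ define the transform
$$H(\omega)=\int_{fg>0}\sqrt{fg}\,(g/f)^{\mathrm i\omega/2},\qquad \omega\in\mathbb R.$$
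It has modulus at most 1 and is multiplicative over products. Where $fg>0$,
$$\min(cf,g)=\sqrt{cfg}\,\exp\{-\tfrac12|\log(g/(cf))|\}.$$
Since $e^{-|y|}=Ee^{\mathrm iyC}$, Fubini's theorem gives
$$\int\min(cf,g)=\sqrt c\;E\{c^{-\mathrm iC/2}H(C)\},\qquad A(P,Q)=EH(C). \tag{6}$$

**Lemma 1** *a) For $v\ge0$, $\cos^2(vC)$ has the law of $1/(1+C^2\tanh^2v)$.*

*b) For $0\le\rho\le1$, put $k_\rho=\sqrt{1-\rho^2}$ and $Y_\rho=1-k_\rho\cos(C\operatorname{artanh}\rho)$, with $Y_1=1$. Then $Y_\rho$ has the law of $\rho^2/(1+k_\rho\cos\Theta)$.*

**Proof.** Let $\tau=\tanh v$. The function $(1+\mathrm i\tau\omega)/(1-\mathrm i\tau\omega)$ is bounded and analytic in the upper half plane. By Poisson's formula at $\omega=\mathrm i$, for every integer $j\ge0$,
$$E\Big(\frac{1+\mathrm i\tau C}{1-\mathrm i\tau C}\Big)^j=\Big(\frac{1-\tau}{1+\tau}\Big)^j=e^{-2jv}=Ee^{2\mathrm ijvC}.$$
These moments determine a law on the unit circle. Taking real parts, $\cos(2vC)$ has the law of $(1-\tau^2C^2)/(1+\tau^2C^2)$. This gives a).

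For b) with $\rho<1$, take $2v=\operatorname{artanh}\rho$, so that $\tau^2=(1-k_\rho)/(1+k_\rho)$. The last fraction becomes $(k_\rho+\cos\Theta)/(1+k_\rho\cos\Theta)$, and b) follows. The case $\rho=1$ is trivial. □

**Lemma 2** *For $a>0$ and $0\le k\le1$, let*
$$W(k)=E\exp\{-a/(1+k\cos\Theta)\}.$$
*Then $W(0)=e^{-a}$, $W(1)=2\Phi(-\sqrt a)$, and $W(k)\le\Psi(\sqrt a)$ for all $k$. Moreover (2) holds.*

**Proof.** The value of $W(0)$ is clear. With $a=r^2$, we have $W(1)=E\exp\{-r^2(1+C^2)/2\}$. Its derivative in $r>0$ is $-\sqrt{2/\pi}\,e^{-r^2/2}$, and it vanishes as $r\to\infty$. So it equals $2\Phi(-r)$.

This representation shows that $a+\log\{2\Phi(-\sqrt a)\}$ is convex in $a$. It vanishes at 0. It is positive at $a=25/16$, because $2\Phi(-5/4)>0.211$ and $e^{-25/16}<0.210$. Hence it is positive for all larger $a$, which is (2).

Since $W$ is continuous on $[0,1]$, it remains to show that $W'$ can change sign only from negative to positive. For $0<k<1$,
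$$W'(k)=\frac a\pi\int_0^\pi\frac{\cos\vartheta}{(1+k\cos\vartheta)^2}\,e^{-a/(1+k\cos\vartheta)}\,d\vartheta.$$
Substitute $\cos\vartheta=(\cos\phi-k)/(1-k\cos\phi)$. Then
$$\frac1{1+k\cos\vartheta}=\frac{1-k\cos\phi}{1-k^2},\qquad d\vartheta=\frac{\sqrt{1-k^2}}{1-k\cos\phi}\,d\phi.$$
Writing $z=z(k)=ak/(1-k^2)$, we obtain
$$W'(k)=a(1-k^2)^{-3/2}e^{-a/(1-k^2)}\{I_1(z)-kI_0(z)\},$$
where $I_j(z)=\pi^{-1}\int_0^\pi e^{z\cos\phi}\cos(j\phi)\,d\phi$ is the modified Bessel function.

Thus $W'(k)$ has the sign of $U(k)=B(k)-k$, where $B(k)=I_1(z)/I_0(z)$. From $I_0'=I_1$ and $I_1'=I_0-I_1/z$ we get $B'=z'(1-B/z-B^2)$. Consequently
$$U'+z'\Big(\frac1z+B+k\Big)U=z'\Big(1-\frac kz-k^2\Big)-1=(a-1)\frac{1+k^2}{1-k^2}-1.$$
The right side is negative if $a\le1$, and it is increasing in $k$ if $a>1$.

Let
$$J(k)=z(k)\exp\int_0^kz'(x)\{B(x)+x\}\,dx.$$
Then $J>0$ on $(0,1)$, and $(JU)'$ is $J$ times that right side. Also $JU\to0$ as $k\to0$. So $JU$ starts from 0, first decreases and then increases, with either phase possibly absent. Once $U$ is positive it therefore stays positive. Hence $W$ attains its maximum at an endpoint. □

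**Lemma 3** *Let $(P,Q)$ be any pair with $L=L(P,Q)>0$. Then for every $s>0$,*
$$E|H(C)|^s\le\Psi(\sqrt{sL}).$$

**Proof.** *Step 1: symmetrization.* Consider the densities $\tilde f(x,y)=f(x)g(y)$ and $\tilde g(x,y)=g(x)f(y)$. Their transform is $H(\omega)H(-\omega)=|H(\omega)|^2$. Let $\nu$ be the law of $\rho=|\tilde g-\tilde f|/(\tilde g+\tilde f)$ under the density $(\tilde f+\tilde g)/2$. We have
$$\sqrt{\tilde f\tilde g}=k_\rho\,(\tilde f+\tilde g)/2,\qquad \tfrac12|\log(\tilde g/\tilde f)|=\operatorname{artanh}\rho.$$
Since the transform is real,
$$Y:=1-|H(C)|^2=\int Y_\rho\,d\nu(\rho). \tag{7}$$

Put $\tilde L=\int\rho^2d\nu$. We claim that
$$\tilde L\ge\frac{2L}{1+L}. \tag{8}$$
Let $D$ and $D'$ be independent copies of $(g-f)/(g+f)$ under the density $(f+g)/2$. Then $ED=0$ and $ED^2=L$. Relative to the product of two copies of $(f+g)/2$, the functions $(\tilde f+\tilde g)/2$ and $(\tilde g-\tilde f)/2$ are $1-DD'$ and $D-D'$. So, with $0/0=0$,
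$$\tilde L=E\frac{(D-D')^2}{1-DD'}.$$
By the Cauchy–Schwarz inequality,
$$4L^2=\{E(D-D')^2\}^2\le\tilde L\;E\{(D-D')^2(1-DD')\}=\tilde L\,(2L+2L^2).$$
This is (8).

*Step 2: the case $s\le2$.* By (6) and (8),
$$E|H(C)|^2=\int\min(\tilde f,\tilde g)=\int(1-\rho)\,d\nu\le1-\tilde L\le\frac{1-L}{1+L}\le e^{-2L}.$$
Jensen's inequality gives $E|H(C)|^s\le e^{-sL}\le\Psi(\sqrt{sL})$.

*Step 3: rearrangement.* Now let $s>2$. Put
$$y_\rho(\vartheta)=\frac{\rho^2}{1+k_\rho\cos\vartheta},\qquad \bar Y=\int y_\rho(\Theta)\,d\nu(\rho).$$
Each $y_\rho$ is nondecreasing on $(0,\pi)$, with values in $[0,2]$. By Lemma 1, $y_\rho(\Theta)$ has the law of $Y_\rho$. In particular $E\bar Y=EY$.

Fix a real number $x$. Let $G=\{Y>x\}$, and let $G'$ be an event of the form $\{\Theta>\vartheta_0\}$ with the same probability. Among events of a given probability, a variable has its greatest integral over one on which it takes its largest values. Hence $EY_\rho I_G\le Ey_\rho(\Theta)I_{G'}$ for every $\rho$. Integrating in $\rho$ and using (7),
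$$E(Y-x)_+\le E(\bar Y-x)I_{G'}\le E(\bar Y-x)_+.$$
So $Y$ is below $\bar Y$ in the convex order. The function $(1-y)_+^{s/2}$ is convex, and therefore
$$E|H(C)|^s=E(1-Y)_+^{s/2}\le E(1-\bar Y)_+^{s/2}. \tag{9}$$

*Step 4: reduction to one parameter.* Let $\bar k=\tilde L^{-1}\int\rho^2k_\rho\,d\nu$. Since $\rho^2$ increases and $k_\rho$ decreases in $\rho$, they are negatively correlated under $\nu$. With Jensen's inequality and (8), this gives
$$\bar k\le\int k_\rho\,d\nu\le\sqrt{1-\tilde L}\le\sqrt{\frac{1-L}{1+L}}.$$
Thus $k:=(1+L)\bar k$ satisfies $0\le k\le\sqrt{1-L^2}<1$.

Apply Jensen's inequality to the convex function $x\mapsto1/(1+x\cos\Theta)$ and the probability measure $\rho^2d\nu/\tilde L$. Using (8) again,
$$\bar Y\ge\frac{\tilde L}{1+\bar k\cos\Theta}\ge\frac{2L}{1+L+k\cos\Theta}=\frac{2V}{1+V},\qquad V=\frac{L}{1+k\cos\Theta}.$$
For all $V\ge0$ we have $(1-V)/(1+V)\le e^{-2V}$. Hence $(1-\bar Y)_+\le e^{-2V}$. By (9) and Lemma 2,
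$$E|H(C)|^s\le E\exp\{-sL/(1+k\cos\Theta)\}\le\Psi(\sqrt{sL}).\qquad\square$$

**Proof of Theorem 1.** a) A factor with $L(P_i,Q_i)=0$ has transform $H_i=1$ and may be dropped. If no factor remains, the claim is trivial. Otherwise put $s_i=r^2/L(P_i,Q_i)$, so that $\sum1/s_i=1$. By (6), Hölder's inequality and Lemma 3,
$$\int\min(cf,g)\le\sqrt c\;E\prod_i|H_i(C)|\le\sqrt c\,\prod_i\{E|H_i(C)|^{s_i}\}^{1/s_i}\le\sqrt c\,\Psi(r).$$

b) Suppose a test rejects $P$ when $g>cf$ and accepts it when $g<cf$. Then
$$2\sqrt{ce_1e_2}\le ce_1+e_2=\int\min(cf,g)\le\sqrt c\,\Psi(r).$$

The set of pairs $(e_1,e_2)$ over all randomized tests is compact and convex. If it missed the quadrant $\{e_1,e_2\le\Psi(r)/2\}$, a separating line would give a prior $(\lambda,1-\lambda)$ with Bayes risk above $\Psi(r)/2$. But that risk is 0 when $\lambda$ is 0 or 1. Otherwise it is at most $\sqrt{\lambda(1-\lambda)}\,\Psi(r)\le\Psi(r)/2$ by a).

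c) The case $r=0$ is trivial, so let $r>0$. First fix $p\in(0,1)$ and take $P_i=\mathrm{Ber}(p-d)$ and $Q_i=\mathrm{Ber}(p+d)$, with $d=r\{p(1-p)/n\}^{1/2}$. By (3) the divergences sum to $r^2$. The log likelihood ratio is a sum of iid terms bounded by $O(n^{-1/2})$. Its mean tends to $-2r^2$ under $P$ and to $2r^2$ under $Q$, and its variance tends to $4r^2$ under both. The central limit theorem gives $A(P,Q)\to2\Phi(-r)$.

Second, on three points take $P_i=(\lambda,1-\lambda,0)$ and $Q_i=(0,1-\lambda,\lambda)$, with $\lambda=r^2/n$. Then $L(P_i,Q_i)=\lambda$ and $A(P,Q)=(1-\lambda)^n\to e^{-r^2}$. □

**Proof of Corollary 1.** Here $r\ge z_\gamma>5/4$, so Theorem 1 b) and (2) apply. Conversely, let $0<r<z_\gamma$. For large $n$, the Bernoulli pair above has $n=r^2/L(P_1,Q_1)$ and $A(P,Q)>2\gamma$. □

The next lemma connects quantiles with tests.

**Lemma 4** *Let $T=T(\alpha,\beta)$. There are numbers $e_1,e_2$, depending only on $\alpha$ and $\beta$ and with sum $A\{\mathrm{Ber}(\alpha),\mathrm{Ber}(\beta)\}$, such that the following hold for independent $X_i\sim F_i$ and any $x$.*

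1. *If $F_i(x)\le\alpha_i$ whenever $w_i>0$, then $\Pr(T\le x)\le e_1$.*
2. *If $F_i(x)\ge\beta_i$ whenever $w_i>0$, then $\Pr(T>x)\le e_2$.*

**Proof.** By (4), $T\le x$ if and only if
$$\sum_iw_iI(X_i\le x)-\sum_i\log\frac{1-\alpha_i}{1-\beta_i}\ge0.$$
The left side is the log likelihood ratio of $\mathrm{Ber}(\beta)$ to $\mathrm{Ber}(\alpha)$, evaluated at the indicators. Let $e_1,e_2$ be the error probabilities of the test that rejects $\mathrm{Ber}(\alpha)$ when this is nonnegative. Their sum is the overlap. The probability of the displayed event is nondecreasing in each $F_i(x)$, and it does not depend on those with $w_i=0$. □

**Proof of Theorem 2.** a) Consider any $i$ with $d_i>0$. If $x<\xi_{p-\epsilon}$, then $F_i(x)\le p-\epsilon+\Delta_i=\alpha_i$. Likewise $F_i(\xi_{p+\epsilon})\ge\beta_i$. Apply Lemma 4, letting $x\uparrow\xi_{p-\epsilon}$ in its first part. With (3) and Theorem 1 this gives
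$$R(T^*)\le A\{\mathrm{Ber}(\alpha),\mathrm{Ber}(\beta)\}\le\Psi(r).$$

b) Let $G_v$ be the CDF with density $v$ on $(-1,0]$ and $1-v$ on $(0,1]$. Then $\sup_x|G_v(x)-G_{v'}(x)|=|v-v'|$. For small $\eta>0$ consider two configurations:

- $F_0=G_{p-\epsilon-\eta}$ and $F_i=G_{\alpha_i-\eta}$, for which $\xi_{p-\epsilon}>0$;
- $F_0=G_{p+\epsilon}$ and $F_i=G_{\beta_i}$, for which $\xi_{p+\epsilon}=0$.

Both are allowed, since $0\le\epsilon-d_i\le\Delta_i$. Let $P$ and $Q$ be the corresponding laws of the data. For any estimator $T$,
$$R(T)\ge P(T\le0)+Q(T>0)\ge A(P,Q)=A\{\mathrm{Ber}(\alpha-\eta),\mathrm{Ber}(\beta)\}.$$
Letting $\eta\to0$ proves b), and shows that $R(T^*)=A\{\mathrm{Ber}(\alpha),\mathrm{Ber}(\beta)\}$.

c) This is now the first limit in the proof of Theorem 1 c). □

For Theorem 3 we place a third experiment between the full data and the doubled signs. For $0<\delta<1$, let $P^\delta$ and $Q^\delta$ have the respective densities
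$$\frac{1-\delta^2}{4\delta}\exp\Big(\mp\frac y2-\frac{|y|}{2\delta}\Big),\qquad y\in\mathbb R.$$
Their log likelihood ratio is $y$. Direct integration shows that their total variation distance is $\delta$ and their transform is $(1-\delta^2)/(1+\delta^2\omega^2)$.

**Lemma 5** *Let $h\in\mathcal S$, $z>0$ and $\delta=\int_{-z}^zh$. Let $\Lambda=h(X-z)/h(X+z)$, where $X$ has density $h(\cdot+z)$. Let $\Lambda^\delta$ be the likelihood ratio $dQ^\delta/dP^\delta$ under $P^\delta$. Then for every $a>0$,*
$$E\min(1,a\Lambda)\ge E\min(1,a\Lambda^\delta).$$

**Proof.** The score $\psi$ is nonnegative, concave and not identically zero on $(0,\infty)$. So it is positive and nondecreasing there. In particular $h$ is log-concave, and hence so is its upper tail function.

Let $\ell(x)=\log\{h(x-z)/h(x+z)\}$, which is odd and continuous. Its derivative is $\psi(z+x)+\psi(z-x)$ for $0<x<z$, and $\psi(x+z)-\psi(x-z)$ for $x>z$. By concavity of $\psi$, both expressions are nonincreasing in $x$. The jump at $z$ is $-2\psi(0+)\le0$. So $\ell$ is positive, nondecreasing and concave on $(0,\infty)$.

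For $y\ge0$ let $S(y)=\Pr(\log\Lambda>y)$. For $y<\sup\ell$, this is the upper tail of $h$ at $z+\ell^{-1}(y)$, where $\ell^{-1}$ is convex. For larger $y$ it is 0. Hence $S$ is log-concave, and $S(0)=(1-\delta)/2$. The corresponding function for $\Lambda^\delta$ is
$$S^\delta(y)=\tfrac12(1-\delta)\exp\{-y(1+\delta)/(2\delta)\}.$$
Thus $\log(S/S^\delta)$ is concave and vanishes at 0. So $S-S^\delta$ is nonnegative on an initial interval and nonpositive afterwards.

For $c\ge1$,
$$E(\Lambda-c)_+-E(\Lambda^\delta-c)_+=\int_{\log c}^\infty e^y\{S(y)-S^\delta(y)\}\,dy.$$
At $c=1$ this vanishes, since both pairs have total variation distance $\delta$. By the sign pattern it is at most 0 for all $c\ge1$.

Reflection interchanges the two densities of each pair. So for $0<c<1$,
$$E(\Lambda-c)_+=1-c+cE(\Lambda-1/c)_+,$$
and likewise for $\Lambda^\delta$. Hence $E(\Lambda-c)_+\le E(\Lambda^\delta-c)_+$ for all $c>0$. The lemma follows from $E\min(1,a\Lambda)=a-aE(\Lambda-1/a)_+$ and the same identity for $\Lambda^\delta$. □

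**Proof of Theorem 3.** a) Put
$$K=E\prod_i\frac{1-\delta_i^2}{1+\delta_i^2C^2}.$$
We show that $R_t(T^{**})\le K\le R_t(T)$.

*The upper bound.* Let $\beta_i=1-\alpha_i=(1+\delta_i)/2$. Then $T^{**}$ is the estimator (4) for the doubled sample. If $z_i>0$, then $F_i(\theta-t)\le\alpha_i$ and $F_i(\theta+t)\ge\beta_i$, whatever the bias. The pair $\mathrm{Ber}(\alpha_i),\mathrm{Ber}(\beta_i)$ has transform $\sqrt{1-\delta_i^2}\,\cos(\omega\operatorname{artanh}\delta_i)$, and it occurs twice. By Lemma 4 and (6),
$$R_t(T^{**})\le E\prod_iN_i,\qquad N_i=(1-\delta_i^2)\cos^2(C\operatorname{artanh}\delta_i).$$
By Lemma 1, $N_i$ has the law of $N_i'=(1-\delta_i^2)/(1+\delta_i^2C^2)$. All the $N_i'$ are nonincreasing functions of $|C|$, so the events $\{N_i'>y_i\}$ are nested. Integrating over $y\in(0,\infty)^n$,
$$E\prod_iN_i=\int\Pr(N_i>y_i\text{ for all }i)\,dy\le\int\min_i\Pr(N_i'>y_i)\,dy=E\prod_iN_i'=K.$$

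*The lower bound.* For $\eta\ge0$, let $P_\eta$ and $Q_\eta$ be the laws of one observation from each population, with centres $-(z_i+\eta)$ and $z_i+\eta$ respectively. They arise from $\theta=\mp(t+\eta)$ and $b_i=\pm\min(t,\Delta_i)$. For $\eta>0$,
$$R_t(T)\ge P_\eta(T>0)+Q_\eta(T\le0)\ge A(P_\eta,Q_\eta).$$
Translation is continuous in $L^1$, so $R_t(T)\ge A(P_0,Q_0)$.

Now $A(P_0,Q_0)=E\min(1,\prod_i\Lambda_i)$, where the $\Lambda_i$ are the independent marginal likelihood ratios. Those with $z_i=0$ equal 1. Replace the others, one at a time, by independent copies of $\Lambda^{\delta_i}$. By Lemma 5, applied conditionally on the remaining factors, no replacement increases the expectation. By (6) its final value is $K$. Hence $R_t(T)\ge A(P_0,Q_0)\ge K$.

Suppose next that all $\Delta_i=0$. Put $t'=t+\eta$ and $\theta_j=2jt'$. For each $j$,
$$\Pr\nolimits_{\theta_j}(T>\theta_j+t')+\Pr\nolimits_{\theta_{j+1}}(T\le\theta_{j+1}-t')\ge A(P_\eta,Q_\eta).$$
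Summing over $j=1,\dots,N-1$ gives
$$N\sup_\theta\Pr(|T-\theta|>t)\ge(N-1)A(P_\eta,Q_\eta).$$
Let $N\to\infty$ and then $\eta\to0$. The supremum is at least $K$, while $\Pr(|T^{**}-\theta|>t)\le R_t(T^{**})\le K$.

b) Let $q=\Phi(-t)$. For a REW quantile $T$, the event $\{T\le x\}$ is a function of the indicators $I(X_i\le x)$, and that function does not depend on $x$. Also $T$ has no atoms. So $R_t(T)$ is the sum of the error probabilities of a test between $m$ iid $\mathrm{Ber}(q)$ variables and $m$ iid $\mathrm{Ber}(1-q)$ variables.

This sum is at least the overlap for $2n-2$ such variables. A single outcome with $n-1$ ones contributes $\{q(1-q)\}^{n-1}$ to that overlap, and the logarithm of this quantity is asymptotic to $-(n-1)t^2/2$ as $t\to\infty$. The mean of $n$ observations has risk $2\Phi(-\sqrt n\,t)$, whose logarithm is asymptotic to $-nt^2/2$. □

## References

[1] Avital, A., Kontorovich, A., Vershynin, R. and Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.

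[2] Berend, D. and Kontorovich, A. (2015). A finite sample analysis of the naive Bayes classifier. *J. Mach. Learn. Res.* 16, 1519–1545.

[3] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

[4] Craig, J.W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*, 571–575.

[5] Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Math.* 70, 231–283.

[6] Hu, F. and Zidek, J.V. (1993). A relevance weighted nonparametric quantile estimator. Department of Statistics, University of British Columbia.

[7] Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

[8] Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Trans. Commun. Technol.* 15, 52–60.

[9] Kontorovich, A. (2024). On the tensorization of the variational distance. arXiv:2409.10368.

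[10] Kontorovich, A. and Avital, A. (2024). Sharp bounds on aggregate expert error. arXiv:2407.16642.

[11] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* New York: Springer.

[12] McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24, 787–808.

[13] Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* 16, 671–677.

[14] Nitzan, S. and Paroush, J. (1982). Optimal decision rules in uncertain dichotomous choice situations. *Internat. Econom. Rev.* 23, 289–297.

[15] Pensia, A., Jog, V. and Loh, P.-L. (2024). The sample complexity of simple binary hypothesis testing. arXiv:2403.16981.

[16] Polyanskiy, Y., Poor, H.V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2307–2359.

[17] Smirnov, G. (2026). TV between Bernoulli products, up to constants. arXiv:2609.19222.

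[18] Zieliński, R. (2004). *Optimal Quantile Estimators: Small Sample Approach.* Preprint, Institute of Mathematics, Polish Academy of Sciences.

[19] Zubkov, A.M. and Serov, A.A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544.
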